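\documentclass[10pt]{article}
\usepackage[letterpaper,margin=0.9in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[hidelinks]{hyperref}
\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\K}{\mathcal K}
\newcommand{\D}{\mathcal D}
\newcommand{\F}{\mathcal F}
\newcommand{\Ft}{\mathbb F_2}
\newcommand{\Rk}{\mathfrak R}
\newcommand{\Rn}{\mathfrak R^{\mathrm{non}}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\begin{center}
{\LARGE\bfseries Reusable audits for arbitrary search:\\
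A general minimax law and the value of adaptive labeling\par}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract.}
A deployed search procedure is often chosen from a large family of scorers, generators, and history-dependent rules. We ask how accurately one audit can estimate the reliability of every member of such a family simultaneously. For any family with known output laws, the answer is governed by one geometric quantity: an $\ell_1$ approximation error plus a Gaussian width, minimized over sampling designs. A nonadaptive importance-sampling audit attains this quantity up to a universal constant. No audit with $T$ expected labels improves on it by more than a factor $O(\log T)$, whatever its acquisition rule and estimator, and however large the family or the output space. The logarithm is necessary. We construct families on which three rounds of labeling give error $O(1/\log T)$, while every nonadaptive audit has constant error. More generally, if the nonadaptive audit receives $BT$ labels, the largest possible advantage of adaptation has exact order $1+\log T/\log(2B)$. This also determines the largest gain from adaptation for randomized linear problems on the unit ball of $\ell_\infty$, with function values as data and an arbitrary output norm. Candidate and label costs separate for every family.

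\medskip
\noindent\textbf{Significance.}
An evaluator can plan all verification in advance or let early findings direct later checks. For related estimation problems, adaptation is known to reduce error by a power of the sample size. We show that this cannot happen in worst-case reliability auditing. A plan determined by the policies alone is within a logarithmic factor of the best possible audit. With $T^{1+\delta}$ labels, it matches every $T$-label audit to within a factor of order $1/\delta$. Neither statement can be improved.

\section{Introduction}
Every search procedure induces a distribution on the output it finally selects, and its reliability is the mean truth under that distribution. Validating a family of procedures therefore means estimating many linear functionals of one bounded function. If the procedure is chosen after the audit, the relevant loss is the largest error in the family.

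Fitas \citep{fitas2026} analyzed independent best-of-$n$ search with a fixed scorer. For widths up to $N$, the worst-coordinate mean squared error with $T$ labels and $M$ candidates has order $\min\{1,(1+\log N)/T+N/M\}$. That lower bound uses the disjoint score scales of this particular family. The paper leaves history-dependent generators and changing scorers open, and its simultaneous bounds do not match.

Several general results address parts of the problem. Shared designs give guarantees for evaluating several policies \citep{dann2023,chen2025,russo2025}. For a single target and a given sampling law, truncated importance sampling is minimax optimal in order \citep{ma2022}. Passing from one target to a family $\K$ by a union bound loses $\sqrt{\log|\K|}$, which can be a power of $T$ for a class of decision rules. With passive samples and bounded test functions, metric entropy determines sample complexity up to powers of the accuracy \citep{hu2022}. With a fixed Gaussian observation scheme and suitably structured norms, linear estimates are nearly minimax \citep{juditsky2018}.

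The role of adaptive acquisition is a question of its own. Novak asked whether adaptation helps randomized algorithms for linear problems \citep{novak1996}. Heinrich showed that it does, with gains as large as $T^{1/2}$ up to logarithms \citep{heinrich2023a,heinrich2023b,heinrich2024}; see \citep{krieg2024} for general upper bounds. These examples leave room for a polynomial gain in simultaneous auditing.

We give a minimax law for every family, determine the exact order of the largest gain from adaptation, and apply the law to selectable scorers and history-dependent search. The geometric quantity has the $\ell_1$-plus-Gaussian form of the Bernoulli theorem \citep{bednorz2014}, and our upper bound is a standard truncated chaining argument \citep{talagrand2021}. Passing by duality to a random index, then decomposing it along scales of mutual information, is close in spirit to Liu and Zadik \citep{liu2026}. The new steps extract a single design from an adaptive audit, turn the accuracy of that audit into a decomposition, and show that the resulting loss is sharp.

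\section{Results}
\subsection{One geometric quantity governs every search family}
Let $X$ be a finite set of outputs, with the task included in the output. Let $\K$ be a known, nonempty family of probability vectors on $X$. An unknown truth law $f\in[0,1]^X$ gives policy $k\in\K$ the reliability $\theta_k=\ip{k}{f}$. A label requested at $x$ is a fresh $\mathrm{Ber}(f_x)$ variable. An audit may adapt its requests and its stopping time to everything it has seen.

An audit has budget $\D\subset[0,\infty)^X$ if its vector of expected label counts lies in $\D$ for every $f$. A budget of $T\ge1$ labels and $M\in(0,\infty]$ candidates, drawn from a known generator $\mu>0$, corresponds to
\[
 \D_{M,T}=\Big\{p\ge0:\ \textstyle\sum_xp_x\le T,\ \ p\le M\mu\Big\}.
\]
The simultaneous minimax error is
\[
 \Rk(\D)=\inf_{\text{audits}}\ \sup_f\ \E_f\sup_{k\in\K}|\widehat\theta_k-\theta_k|.
\]
Write $\Rn(\D)$ for the same infimum over nonadaptive audits. These choose all requests before seeing any label, but may use any joint randomization and any estimator.

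Let $g$ be a standard Gaussian vector in $\mathbb R^X$. With products and roots taken coordinatewise, define
\begin{equation}
 \Gamma(p)=\inf_{(u_k)_{k\in\K}}\Big\{\sup_k\|k-\sqrt p\,u_k\|_1+\E\sup_k|\ip{u_k}{g}|\Big\},
 \qquad \Phi(\D)=\inf_{p\in\D}\Gamma(p).
 \label{eq:gamma}
\end{equation}
The first term is the mass that the audit gives up on measuring. The second is the joint noise in what remains. We abbreviate the argument $\D_{M,T}$ to $(M,T)$. Throughout, $c$, $C$, and the constants in $\asymp$ are positive and universal.

\begin{theorem}[Minimax law for arbitrary families]\label{th:law}
For every $X,\K,\mu,M,T$ and every $B\ge1$,
\begin{equation}
 \frac{c}{\Lambda_B}\,\Phi(BM,BT)\le\Rk(M,T)\le\Rn(M,T)\le C\,\Phi(M,T),
 \qquad
 \Lambda_B=1+\frac{\log\min\{T,\log(3|\K|)\}}{\log(2B)}.
 \label{eq:law}
\end{equation}
The upper bound uses independent Poisson label counts and a linear estimator. Moreover,
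\begin{equation}
 \Phi(M,T)\asymp\Phi(\infty,T)+\Gamma(M\mu).
 \label{eq:split}
\end{equation}
\end{theorem}

Taking $B=1$ determines the minimax error within a factor $O(\log 2T)$, even for infinite families. Equation~\eqref{eq:split} shows that the two bottlenecks found for best-of-$n$ search are general. One term is the error when candidates are free, and the other is the error when every candidate is labeled.

The lower bound begins with an arbitrary accurate audit. We run it on many random test signals at once, combined so that each label carries a bounded total amount of information about them. A separation argument then gives one design that bounds the information needed to resolve every test signal. Finally, we use resolved signals as descent directions for the dual of Eq.~\eqref{eq:gamma}. Each change of scale costs a constant multiple of the audit's error, and there are $O(\Lambda_B)$ changes (SI Sections S1--S6).

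\subsection{Adaptive labeling can gain a logarithm and no more}
The factor in Theorem~\ref{th:law} reflects a real difference between the two kinds of audit. The same difference appears without label noise. For a linear map $\mathcal S$ from $\mathbb R^X$ to a normed space, let $e(T)$ be the minimax expected error in approximating $\mathcal Sh$ over $h\in[-1,1]^X$. Here algorithms are randomized and read at most $T$ exact coordinates of $h$ in expectation. Let $e^{\mathrm{non}}(T)$ be the nonadaptive counterpart.

\begin{theorem}[Exact order of the gain from adaptation]\label{th:gap}
For all $T,B\ge1$,
\[
 \sup_{X,\K}\frac{\Rn(\infty,BT)}{\Rk(\infty,T)}
 \ \asymp\ 1+\frac{\log T}{\log(2B)}
 \ \asymp\ \sup_{X,\mathcal S:\ e(T)>0}\frac{e^{\mathrm{non}}(3BT)}{e(T)}.
\]
Three rounds of requests suffice to attain these orders.
\end{theorem}

In the extremal family, a policy is a path with $L$ equally weighted stages, and each stage contains a masked record of the earlier ones. An adaptive audit removes the masks and obtains a short list of relevant prefixes. It loses only the weight of a bounded number of stages. A nonadaptive audit cannot place the pairs of requests needed to read the records, and loses a constant fraction of the stages (SI Section S7).

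\subsection{The geometry persists under other access constraints}
Candidates may come from several generators with different prices. Such constraints give other convex budgets $\D$. For worst-coordinate error, we replace the Gaussian width by a radius:
\[
 \Psi(\D)=\inf_{p\in\D}\ \sup_k\ \inf_u\big\{\|k-\sqrt p\,u\|_1+\|u\|_2\big\}.
\]

\begin{theorem}[Convex budgets]\label{th:convex}
Let $\D$ be compact and convex and contain a strictly positive vector. Suppose $\sum_xp_x\le T$ on $\D$, where $T\ge1$. Then
\[
 \frac{c\,\Phi(\D)}{\log^{5/2}(2T)}\le\Rk(\D)\le\Rn(\D)\le C\,\Phi(\D),
 \qquad
 \inf_{\text{audits}}\sup_{f,k}\E_f(\widehat\theta_k-\theta_k)^2\asymp\Psi(\D)^2 .
\]
\end{theorem}

The second statement is a short two-point argument. It extends the single-target geometry of \citep{ma2022} to families and adaptive designs. The difficulty in the other bounds comes from taking the supremum over policies inside the expectation.

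\subsection{Scorer choice and history dependence have different costs}
Consider first best-of-$N$ search with $S$ selectable scorers whose percentiles are independent. The generator is uniform on $[0,1]^S$, and scorer $j$ has output density $Nx_j^{N-1}$.

Consider next a search of depth $d$. At step $t$ it draws $n_t\le N$ continuations of the current text and keeps the best. The width $n_t$ may be any measurable function of the earlier winning percentiles $x_1,\dots,x_{t-1}$. The output density on $[0,1]^d$ is $\prod_tn_tx_t^{n_t-1}$.

\begin{corollary}\label{cor:examples}
Let $N,S,d\ge2$.
\begin{enumerate}[label=(\alph*)]
\item For selectable scorers, $c\rho/\log\log(3S)\le\Rk(M,T)\le C\rho$, where
\[
 \rho^2=\min\Big\{1,\ \Big(\frac{\min\{S,N\}}T+\frac NM\Big)\log S\Big\}.
\]
\item For the family of all depth-$d$ width rules and $M=\infty$, the minimax worst-coordinate mean squared error has order $\min\{1,(1+\log N)^d/T\}$, with constants depending only on $d$. In contrast, $\Rk(\infty,T)\ge c$ for every $T$.
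\end{enumerate}
\end{corollary}

Thus a free choice among many unrelated scorers makes the label cost linear in $N$. Under history dependence, one audit can serve any rule chosen independently of its labels, although no finite audit covers all rules simultaneously (SI Section S8).

\section{Discussion}
The results reduce the design of a worst-case audit to a calculation involving only the policies. Any feasible point in Eq.~\eqref{eq:gamma} gives an audit. Any lower bound on $\Phi$, for instance from a Gaussian comparison inequality, applies to all adaptive audits after division by $\Lambda_B$. No family-specific construction of hard truth laws is needed.

The scope has three limits. Output laws are known and budgets hold in expectation. Truth laws are unrestricted, so adaptation may help more under structural assumptions or on particular instances. The statements are statistical: we give no efficient algorithm for $\Phi$ when the family is described implicitly, and the constants are far from optimized.

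Theorem~\ref{th:gap} rules out any quantity that matches both $\Rk$ and $\Rn$ within constants. A constant-factor formula for $\Rk$ alone remains open, as does the best exponent in Theorem~\ref{th:convex}.

\section{Materials and methods}
\paragraph{Candidate budgets.}
Suppose an audit inspects at most $M$ iid candidates from $\mu$ in expectation and labels each at most once. Wald's identity bounds its expected count at $x$ by $M\mu_x$. Conversely, a Poisson design $p\le M\mu$ is realized by drawing $\mathrm{Poisson}(M)$ candidates and labeling an occurrence of $x$ with probability $p_x/(M\mu_x)$. Both sides of Eq.~\eqref{eq:law} therefore hold in the candidate experiment of \citep{fitas2026}. The same argument applies to several generators under a common expected cost.

\paragraph{Continuous outputs.}
Given finitely many densities with respect to $\mu$, take a finite partition on which each is within $\delta$ in $L^1$ of its cell averages. Lower bounds transfer from the finite problem by restricting $f$ to be constant on cells. Audits transfer, with additional error $\delta$, by sampling from $\mu$ within the requested cell.

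\paragraph{External results.}
Besides the minimax theorem and elementary probability and information inequalities, we use the following facts about a finite set $U\subset\mathbb R^X$ containing $0$ \citep{talagrand2021}. Put $\mathsf w(U)=\E\max_{u\in U}\ip ug$.
\begin{itemize}
\item \emph{Majorizing measures.} There are sets $U_n\subset U$ with $U_0=\{0\}$, $|U_n|\le2^{2^n}$, and $U_n=U$ eventually, such that $\max_u\sum_{n\ge0}2^{n/2}\operatorname{dist}(u,U_n)\le C\,\mathsf w(U)$.
\item \emph{Sudakov minoration.} If distinct points of $U$ are at Euclidean distance at least $a$, then $\mathsf w(U)\ge ca\sqrt{\log|U|}$.
\end{itemize}

\section{Conclusions}
For any known family of search procedures, an $\ell_1$ error and a Gaussian width determine the accuracy of reusable validation within one logarithm of the label budget. A sampling plan fixed in advance attains this accuracy. The remaining logarithm is exactly the largest possible benefit of adaptive labeling.

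\clearpage
\begin{center}{\LARGE\bfseries Supporting Information}\end{center}
\renewcommand{\theequation}{S\arabic{equation}}\setcounter{equation}{0}

\section*{S1. Reductions and the null design}
\paragraph{Conventions.}
Put $h=2f-1$, so labels are signs with mean $h_x$. Estimating $\theta_k$ is equivalent to estimating $\ip kh$, with errors doubled. We use these units from now on. Write
\[
 \|h\|_\K=\sup_k|\ip kh|,\qquad \ip ab_p=\sum_xp_xa_xb_x,\qquad \|a\|_p^2=\ip aa_p,\qquad p(X')=\sum_{x\in X'}p_x,
\]
and let $\clip$ denote coordinatewise projection onto $[-1,1]$.

Sections S1--S6 hold for every bounded $\K\subset\mathbb R^X$; positivity is not used. Replacing $\K$ by a finite $\delta$-net of itself in $\ell_1$ changes all risks and functionals by at most $\delta$. We therefore assume that $\K$ is finite.

\paragraph{Properties of $\Gamma$.}
Setting coordinates of every $u_k$ to zero cannot increase the Gaussian term, by Jensen's inequality. By convexity, neither can multiplying coordinates by common factors in $[0,1]$. Hence $\Gamma$ is nonincreasing in $p$. Rescaling $u_k$ gives
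\begin{equation}
 \Gamma(p/t)\le\sqrt t\,\Gamma(p)\qquad(t\ge1).
 \label{si:scale}
\end{equation}
Using the vectors for $p$ on $\{p\le p'\}$ and those for $p'$ elsewhere gives $\Gamma(p\wedge p')\le\Gamma(p)+\Gamma(p')$. Thus $\Phi(M,T)$ lies between the maximum and the sum of $\Phi(\infty,T)$ and $\Gamma(M\mu)$, where $\Gamma(\infty)=0$. This proves Eq.~\eqref{eq:split}.

\paragraph{Change of measure.}
Let $P_h$ be the law of an audit's transcript, including its random seed. Let $p^h\in\D$ be its vector of expected counts. The chain rule for stopped transcripts \citep{kaufmann2016} expresses $\KL(P_h\|P_{h'})$ as the sum of the one-label divergences weighted by $p^h$. Bounding each of these by the $\chi^2$ divergence gives
\begin{equation}
 \KL(P_h\|P_{h'})\le\tfrac43\sum_xp^h_x(h_x-h'_x)^2\qquad\text{if }\|h'\|_\infty\le\tfrac12.
 \label{si:kl}
\end{equation}

\begin{lemma}\label{lem:null}
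Suppose an audit estimates each $\ip kh$ with mean absolute error at most $\varepsilon$, for all $h\in[-1,1]^X$. Then $\|h\|_\K\le8\varepsilon\max\{1,\|h\|_{p^0}\}$ for all such $h$.
\end{lemma}
\begin{proof}
Let $t=1/(2\max\{1,\|h\|_{p^0}\})$. Then $\KL(P_0\|P_{th})\le1/3$, so the total variation distance is below $1/2$. The two errors for policy $k$ at $0$ and $th$ sum to at least $t|\ip kh|/2$, and to at most $2\varepsilon$.
\end{proof}

\paragraph{Worst-coordinate error.}
By duality,
\[
 \inf_u\{\|k-\sqrt p\,u\|_1+\|u\|_2\}=\max\{\ip kh:\ \|h\|_\infty\le1,\ \|h\|_p\le1\}.
\]
Lemma~\ref{lem:null} therefore gives $\Psi(\D)\le8\varepsilon$ whenever root mean squared error $\varepsilon$ is attainable. Conversely, request independent $\mathrm{Poisson}(p_x)$ numbers of labels. Weight each label at $x$ by $u_x/\sqrt{p_x}$ and sum. The bias is at most $\|k-\sqrt p\,u\|_1$ and the variance is at most $\|u\|_2^2$. This proves the second statement of Theorem~\ref{th:convex}.

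\section*{S2. A nonadaptive audit with error $C\,\Gamma(p)$}
Fix $p$ and $(u_k)$, and put $U=\{0\}\cup\{u_k:k\in\K\}$. Successive nearest points in the sets $U_n$ give
\[
 u_k=\sum_{n\ge1}d_n(k),\qquad \sum_{n\ge1}2^{n/2}\|d_n(k)\|_2\le C\,\mathsf w(U),
\]
with at most $2^{2^{n+1}}$ distinct increments at level $n$. For a nonzero increment $d$ at level $n$, put $\tau=2^{-n/2}\|d\|_2$. Let $r_d(x)=d_x/\sqrt{p_x}$ if $p_x>0$ and $|d_x|\le\tau\sqrt{p_x}$, and let $r_d(x)=0$ otherwise. Then
\begin{equation}
 \|\sqrt p\,d-p\,r_d\|_1\le\|d\|_2^2/\tau=2^{n/2}\|d\|_2 .
 \label{si:trunc}
\end{equation}
Collect labels $(x_i,Y_i)$ with independent $\mathrm{Poisson}(p_x)$ counts. Estimate $\ip kh$ by $\sum_i\sum_nr_{d_n(k)}(x_i)Y_i$. By Eq.~\eqref{si:trunc}, the bias is at most $\|k-\sqrt p\,u_k\|_1+C\,\mathsf w(U)$.

Let $G_d$ be $\sum_ir_d(x_i)Y_i$ minus its mean. Since $|r_d|\le\tau$ and $e^t-1-t\le t^2$ for $|t|\le1$,
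\[
 \log\E e^{\pm G_d/\tau}\le\sum_xp_xr_d(x)^2/\tau^2\le2^n .
\]
Hence $\Prb\{|G_d|>s2^{n/2}\|d\|_2\}\le2e^{-(s-1)2^n}$. For $s\ge5$, these probabilities sum to at most $Ce^{-s}$ over all levels and increments. Summing along each chain and integrating in $s$ bounds the expected maximal fluctuation by $C\,\mathsf w(U)$. Thus $\Rn(\D)\le C\,\Phi(\D)$.

\section*{S3. A dual witness}
Put $\K_0=\K\cup(-\K)\cup\{0\}$. Mutual information is denoted by $I(\cdot\,;\cdot)$.

\begin{lemma}\label{lem:dual}
For every $p>0$ there are a random $Z\in\K_0$ and a function $\xi=\xi(Z)\in[-1,1]^X$ such that $\E\ip Z\xi=\Gamma(p)/2$ and
\begin{equation}
 \E\big\|\E[\xi\mid V]\big\|_p^2\le2I(Z;V)
 \label{si:transport}
\end{equation}
for every $V$ jointly distributed with $Z$. In particular, $\E\|\xi\|_p^2\le\min\{p(X),2\log(3|\K|)\}$.
\end{lemma}
\begin{proof}
The first term in Eq.~\eqref{eq:gamma} is the maximum of $\sum_k\ip{y_k}{k-\sqrt p\,u_k}$ subject to $\sum_k\|y_k\|_\infty\le1$. The second is the maximum of $\sum_k\ip{u_k}{\E[s_kg]}$ over functions $s_k=s_k(g)$ with $\sum_k|s_k|\le1$. Both $(y_k)$ and $(\E[s_kg])$ range over compact convex sets. The minimax theorem gives such $y$ and $s$ with
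\[
 \sqrt p\,y_k=\E[s_kg],\qquad \sum_k\ip{y_k}k=\Gamma(p).
\]
Put $\lambda_k=(\|y_k\|_\infty+\E|s_k|)/2$, so that $\sum_k\lambda_k\le1$. When $\lambda_k>0$, put $\xi_k=y_k/(2\lambda_k)$. Let $(Z,\xi)$ equal each of $\pm(k,\xi_k)$ with probability $\lambda_k/2$, and $(0,0)$ otherwise. Then $\|\xi\|_\infty\le1$ and $\E\ip Z\xi=\Gamma(p)/2$.

The function $\psi=\cosh-1$ is convex and even and vanishes at zero. Jensen's inequality for the subprobability measure $|s_k|\,d\Prb/(2\lambda_k)$ gives
\[
 \lambda_k\,\psi(\ip a{\sqrt p\,\xi_k})\le\tfrac12\E\big[|s_k|\,\psi(\ip ag)\big]\qquad(a\in\mathbb R^X).
\]
Summing over $k$ and using the symmetry of $\xi$, we get $\E e^{\ip a{\sqrt p\,\xi}}\le e^{\|a\|_2^2/2}$. All these properties survive when $\xi$ is replaced by $\E[\xi\mid Z]$, so we may take $\xi$ to be a function of $Z$.

Apply the variational formula for relative entropy conditionally on $V$, with $a=\sqrt p\,\E[\xi\mid V]$. It gives $\E\|a\|_2^2\le I(Z;V)+\E\|a\|_2^2/2$, which is Eq.~\eqref{si:transport}. The last claim follows from $\|\xi\|_\infty\le1$ and the choice $V=Z$.
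\end{proof}

\section*{S4. Extracting a design from an adaptive audit}
Fix $\varepsilon>4\Rk(\D)$. Take a nearly optimal audit, and replace its output by a vector $\widehat h\in[-1,1]^X$ that best fits its estimates in maximum norm. This at most doubles the error. We obtain an audit with budget $\D$ such that
\begin{equation}
 \E_h\|\widehat h-h\|_\K\le\varepsilon\qquad\text{for all }h\in[-1,1]^X.
 \label{si:audit}
\end{equation}

\subsection*{S4.1. Probes and resolutions}
A \emph{probe} consists of a random $Z\in\K_0$, side information $V$, and a signal $\eta\in[-1,1]^X$. Each $\eta_x$ must be a function of $(V,Z_x)$ that is nondecreasing in $Z_x$. We denote the probe by $\eta$, and call the vector $w_x=\E\eta_x^2$ its \emph{energy}. We will repeatedly use the fact that two nondecreasing functions of one real random variable have nonnegative covariance.

A \emph{$\gamma$-resolution} of a probe is a further random element $W$, together with a set $A\subset X$ determined by $W$, satisfying two conditions.
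\begin{enumerate}[label=(\roman*)]
\item The set $A$ is independent of $(V,Z)$, and $\Prb(x\in A)\ge3/4$ for every $x$.
\item For every $\sigma$-field $\F\supset\sigma(V,W)$, on any extension of the probability space,
\[
 \E\sum_{x\in A}\Cov(Z_x,\eta_x\mid\F)\le\gamma .
\]
\end{enumerate}
Let $H_\gamma(\eta)$ be the infimum of $I(Z;W\mid V)$ over $\gamma$-resolutions. It is finite, since $W=Z$ and $A=X$ always qualify.

If the sets $X_j$ partition $X$, then
\begin{equation}
 H_{\sum_j\gamma_j}(\eta)\le\sum_jH_{\gamma_j}(\eta\one_{X_j}).
 \label{si:glue}
\end{equation}
To see this, generate resolutions $(W_j,A_j)$ of the restricted probes, conditionally independently given $(V,Z)$. Take $W=(W_j)_j$ and $A=\bigcup_j(A_j\cap X_j)$. Conditions (i) and (ii) follow directly, and conditional independence makes the information subadditive.

\subsection*{S4.2. Superposing signals}
We need a way to combine signals that is monotone, is usually linear, and always has bounded total sensitivity. The last property prevents an adaptive audit from finding unusually informative outputs.

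\begin{lemma}\label{lem:combine}
For every $m$ there is a coordinatewise nondecreasing map $\Theta:[-1,1]^m\to[-\frac12,\frac12]$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $\sum_jy_j^2\le9$ and $|\sum_jy_j|\le4$, then $\Theta(y)=\frac18\sum_jy_j$.
\item For every $y$, we have $\sum_j(\Theta(y)-\Theta(y^{-j}))^2\le9/32$, where $y^{-j}$ is $y$ with coordinate $j$ set to zero.
\end{enumerate}
\end{lemma}
\begin{proof}
Define
\[
 F(y)=\max\Big\{\sum_jz_j:\ 0\le z_j\le\max(y_j,0),\ \sum_jz_j^2\le9\Big\},\qquad
 \Theta(y)=\frac12\clip\Big(\frac{F(y)-F(-y)}4\Big).
\]
Monotonicity and (a) are immediate. If $z$ attains $F(y)$, then $z^{-j}$ is feasible for $y^{-j}$. Hence $0\le F(y)-F(y^{-j})\le z_j$, and the squares of these differences sum to at most $9$. Deleting one coordinate changes at most one of $F(y)$ and $F(-y)$. The sum in (b) is therefore at most $18/64$.
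\end{proof}

\begin{lemma}\label{lem:superpose}
Take finitely many probes $\eta^i$ with energies $w^i$ and probability weights $\lambda_i>0$. Put $w=\sum_i\lambda_iw^i$. If $w\le\omega$ on $X'\subset X$, where $\omega>0$, then
\[
 \sum_i\lambda_iH_{16\varepsilon}(\eta^i\one_{X'})\le\omega\max_{p\in\D}p(X').
\]
\end{lemma}
\begin{proof}
We may assume that the signals vanish outside $X'$. Put $m=\lceil1/\omega\rceil$. Draw $m$ independent copies $(i_j,V^{(j)},Z^{(j)},\eta^{(j)})$ from the mixture of probes, where $i_j$ is the type. Draw independent uniform signs $s_1,\dots,s_m$. Run the audit on the truth law
\[
 h_x=\Theta\big(s_1\eta^{(1)}_x,\dots,s_m\eta^{(m)}_x\big).
\]
Write $(V,Z,\eta)$ for the first copy. Let $W$ consist of all the signs, the other copies, and the transcript. Set
\[
 A=\Big\{x:\ \sum_{j\ge2}(\eta_x^{(j)})^2\le8,\quad\Big|\sum_{j\ge2}s_j\eta_x^{(j)}\Big|\le3\Big\}.
\]

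\emph{Resolution.} Condition on $i_1=i$. The set $A$ is independent of the first copy. Since $(m-1)\omega\le1$, the Markov and Chebyshev inequalities give $\Prb(x\notin A)\le\frac18+\frac19<\frac14$.

Let $\F\supset\sigma(V,W)$ and $\overline Z=\E[Z\mid\F]$. Both $s_1$ and $\widehat h$ are $\F$-measurable, and $\overline Z$ lies in the convex hull of $\K_0$. By Eq.~\eqref{si:audit},
\begin{equation}
 \E\sum_x\Cov(Z_x,s_1h_x\mid\F)=\E\,s_1\ip{Z-\overline Z}{h-\widehat h}\le2\varepsilon .
 \label{si:cov}
\end{equation}
Given $\F$, the variable $s_1h_x$ is a nondecreasing function of $Z_x$. Thus every covariance on the left is nonnegative. For $x\in A$ it equals $\frac18\Cov(Z_x,\eta_x\mid\F)$, by Lemma~\ref{lem:combine}(a). Hence $(W,A)$ is a $16\varepsilon$-resolution of probe $i$.

\emph{Information.} Let $h^{-j}$ be the truth law obtained by replacing signal $j$ with zero. It is a function of the signs and the other copies, which are independent of copy $j$. Mutual information is at most the mean divergence from any reference law determined by the conditioning variables. Using $P_{h^{-1}}$ as this reference, and then exchangeability,
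\[
 I(Z;W\mid V,i_1)\le\E\,\KL(P_h\|P_{h^{-1}})=\frac1m\,\E\sum_{j=1}^m\KL(P_h\|P_{h^{-j}}).
\]
In Eq.~\eqref{si:kl}, all $m$ divergences are weighted by the same vector $p^h\in\D$. By Lemma~\ref{lem:combine}(b), their sum is at most $\frac43\cdot\frac9{32}\,p^h(X')\le p^h(X')$. Since $1/m\le\omega$, the lemma follows.
\end{proof}

\subsection*{S4.3. One design for all probes}
We use the separation argument familiar from Pietsch domination. Let $\mathcal C\subset\mathbb R^X$ be compact and convex, and let $\iota\ge0$. Suppose every finite mixture of probes satisfies
\[
 \sum_i\lambda_iH_\gamma(\eta^i)\le\iota+\max_{p\in\mathcal C}\ip pw .
\]
Then a single $p\in\mathcal C$ satisfies $H_\gamma(\eta)\le\iota+\E\|\eta\|_p^2$ for all probes. Indeed, the minimax theorem gives such a $p$ for any finite list of probes, and compactness gives one for all of them.

\begin{lemma}\label{lem:design}
In each of the following cases there is $p^*\in\D$ for which every probe satisfies the stated bound.
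\begin{enumerate}[label=(\alph*)]
\item If $\D=\D_{M,T}$, then $H_{20\varepsilon}(\eta)\le\E\|\eta\|_{p^*}^2$.
\item If $\D$ is as in Theorem~\ref{th:convex} and $J=20+\lceil\log_2T\rceil$, then $H_{16(J+1)\varepsilon}(\eta)\le2^{-20}+2J\,\E\|\eta\|^2_{p^*}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Apply Lemma~\ref{lem:superpose} with $X'=X$ and $\omega\downarrow\max_xw_x$. Separation gives a probability vector $q$ with $H_{16\varepsilon}(\eta)\le\E\|\eta\|_{Tq}^2$ for all probes. This suffices if $M=\infty$.

If $M<\infty$, we also run the audit on $h=\eta/2$, let $W$ be its transcript, and take $A=X$. The computation in Eq.~\eqref{si:cov} shows that this is a $4\varepsilon$-resolution. Its information is at most $\E\,\KL(P_h\|P_0)\le\E\|\eta\|^2_{M\mu}$. Now apply Eq.~\eqref{si:glue}, using the first bound on $\{Tq\le M\mu\}$ and the second on its complement. This gives the claim with $p^*=Tq\wedge M\mu$.

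(b) Given a mixture with energy $w$, partition $X$ into $X_j=\{2^{-j}<w\le2^{1-j}\}$ for $1\le j\le J$, and the remainder $\{w\le2^{-J}\}$. Lemma~\ref{lem:superpose} bounds the contribution of each $X_j$ by $2\max_{p\in\D}\ip pw$. It bounds that of the remainder by $2^{-J}T\le2^{-20}$. Apply Eq.~\eqref{si:glue}, and then separation with $\mathcal C=2J\D$.
\end{proof}

\section*{S5. From resolutions to geometry}
\begin{lemma}\label{lem:descent}
Let $p>0$, $\gamma>0$, and $b\ge2$. Assume that
\begin{align}
 \|h\|_\K&\le\gamma\big(1+\tfrac12\|h\|_p^2\big)&&\text{for all }h\in[-1,1]^X,\label{si:hyp1}\\
 H_\gamma(\eta)&<2^{-16}b^{-3}\big(1+\E\|\eta\|_p^2\big)&&\text{for all probes}.\label{si:hyp2}
\end{align}
Then $\Gamma(p)\le(8L+3)\gamma$ for every integer $L\ge0$ with $b^L\ge\min\{p(X),2\log(3|\K|)\}$.
\end{lemma}

\begin{proof}
\emph{A smoothed $\ell_1$ norm.} For $\beta>0$ and $R\in\mathbb R^X$, put
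\[
 \phi_\beta(R)=\max_{\|h\|_\infty\le1}\Big\{\ip Rh-\frac\beta2\|h\|_p^2\Big\},\qquad
 \zeta=\clip\Big(\frac R{\beta p}\Big),\qquad \eta=\clip\Big(\frac{bR}{\beta p}\Big).
\]
The function $\phi_\beta$ is a sum of Huber functions, with gradient $\zeta$. We need three inequalities:
\begin{align}
 \phi_\beta(R-\beta pa)&\le\phi_\beta(R)-\beta\ip\zeta a_p+\tfrac\beta2\|a\|_p^2\qquad(a\in\mathbb R^X),\label{si:smooth}\\
 \phi_{\beta/b}(R)&\le\phi_\beta(R)+\beta\ip\zeta\eta_p,\label{si:rescale}\\
 \|\eta\|_p^2&\le b\ip\zeta\eta_p.\label{si:energy}
\end{align}
The first holds because $\zeta_x$ is $1/(\beta p_x)$-Lipschitz in $R_x$. For the second, consider one coordinate. If $|R_x|\le\beta p_x$, its contribution to $\phi_{\beta/b}$ is at most $R_x\eta_x=\beta p_x\zeta_x\eta_x$, and its contribution to $\phi_\beta$ is nonnegative. Otherwise $\zeta_x\eta_x=1$, and the two contributions differ by $\beta p_x(1-1/b)/2$. The third holds because $\zeta_x$ and $\eta_x$ have the same sign and $|\eta_x|\le b|\zeta_x|$.

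\emph{The potential.} Take $(Z,\xi)$ from Lemma~\ref{lem:dual}. A state consists of a scale $\beta\le\gamma$, side information $V$, and a residual $R$ such that $Z-R$ is a bounded function of $V$. Put $I=I(Z;V)$ and
\[
 \Pi=\E\phi_\beta(R)+\E\ip{Z-R}\xi+256\,b\beta I .
\]
By the definition of $\phi_\beta$, every state satisfies
\begin{equation}
 \tfrac12\Gamma(p)=\E\ip Z\xi\le\Pi+\tfrac\beta2\,\E\|\xi\|_p^2 .
 \label{si:floor}
\end{equation}
Start with $\beta=\gamma$, trivial $V$, and $R=Z$. Equation~\eqref{si:hyp1} gives $\Pi\le\gamma$. In each state, put $G=\beta\,\E\ip\zeta\eta_p$ and make one of two moves.

\emph{Rescaling move.} If $G\le4\gamma+128\,b\beta I$, replace $\beta$ by $\beta/b$. The first term of $\Pi$ increases by at most $G$, by Eq.~\eqref{si:rescale}. The last term decreases by at least $128\,b\beta I$. Hence $\Pi$ increases by at most $4\gamma$.

\emph{Descent move.} Suppose instead that $G>4\gamma+128\,b\beta I$. The triple $(V,Z,\eta)$ is a probe. Choose a $\gamma$-resolution $(W,A)$ whose information is below the bound in Eq.~\eqref{si:hyp2}, and set
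\[
 V'=(V,W),\qquad a=\one_A\,\E[\zeta\mid V'],\qquad R'=R-\beta pa,\qquad I'=I(Z;V').
\]
We first show that $a$ is large. Given $V'$, both $Z_x-\beta p_x\zeta_x$ and $\eta_x$ are nondecreasing functions of $Z_x$. Therefore $\beta p_x\Cov(\zeta_x,\eta_x\mid V')\le\Cov(Z_x,\eta_x\mid V')$. Conditions (i) and (ii), together with $\zeta_x\eta_x\ge0$, give
\[
 \beta\,\E\ip a\eta_p=\beta\,\E\sum_{x\in A}p_x\big\{\zeta_x\eta_x-\Cov(\zeta_x,\eta_x\mid V')\big\}\ge\tfrac34G-\gamma\ge\tfrac12G .
\]
Also $\E\|\eta\|_p^2\le bG/\beta$, by Eq.~\eqref{si:energy}. The Cauchy--Schwarz inequality now yields
\begin{equation}
 \beta\,\E\|a\|_p^2\ge\frac G{4b}.
 \label{si:progress}
\end{equation}
Since $\beta\le\gamma\le G$, the added information satisfies
\begin{equation}
 \beta(I'-I)\le2^{-16}b^{-3}(\beta+bG)\le2^{-15}G/b^2 .
 \label{si:addinfo}
\end{equation}

We have $\E\ip\zeta a_p=\E\|a\|_p^2$. By Eq.~\eqref{si:smooth}, the first term of $\Pi$ therefore decreases by at least $\frac\beta2\E\|a\|_p^2$. By Eq.~\eqref{si:transport}, the second term changes by
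\[
 \beta\,\E\ip a{\E[\xi\mid V']}_p\le\tfrac\beta4\,\E\|a\|_p^2+2\beta I' .
\]
Combine these estimates with Eqs.~\eqref{si:progress} and \eqref{si:addinfo}, and with $2\beta I\le G/(64b)$. The new potential $\Pi'$ satisfies
\[
 \Pi'-\Pi\le-\frac G{16b}+2\beta I+(256b+2)\,\beta(I'-I)
 \le-\frac G{16b}+\frac G{64b}+\frac G{64b}\le-\frac\gamma{8b}.
\]

\emph{Termination.} Equation~\eqref{si:floor} bounds $\Pi$ from below, so only finitely many descent moves can occur in succession. Stop after the $L$th rescaling move. At that point $\Pi\le(1+4L)\gamma$ and $\beta\,\E\|\xi\|_p^2\le\gamma$. Equation~\eqref{si:floor} gives the result.
\end{proof}

\section*{S6. Lower bounds in Theorems~\ref{th:law} and \ref{th:convex}}
Let $p^0$ be the count vector of the audit \eqref{si:audit} at $h=0$, and let $p^+\in\D$ be strictly positive. Since $\max\{1,t\}\le1+t^2/2$, Lemma~\ref{lem:null} gives Eq.~\eqref{si:hyp1} whenever $p\ge p^0$ and $\gamma\ge8\varepsilon$.

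For Theorem~\ref{th:law}, take $p^*$ from Lemma~\ref{lem:design}(a) and set
\[
 \gamma=20\varepsilon,\qquad b=2B^{1/3},\qquad p=p^0+p^++2^{19}Bp^* .
\]
Equation~\eqref{si:hyp2} holds because $2^{16}b^3=2^{19}B$. Moreover $2^{-20}p\in\D_{BM,BT}$, so $p(X)\le2^{20}BT$ and Lemma~\ref{lem:descent} applies with $L\le C\Lambda_B$. By Eq.~\eqref{si:scale},
\[
 \Phi(BM,BT)\le2^{10}\,\Gamma(p)\le C\Lambda_B\,\varepsilon .
\]

For Theorem~\ref{th:convex}, take $p^*$ from Lemma~\ref{lem:design}(b) and set
\[
 \gamma=16(J+1)\varepsilon,\qquad b=2,\qquad p=p^0+p^++2^{20}Jp^* .
\]
Again Eq.~\eqref{si:hyp2} holds. Convexity gives $p/(2+2^{20}J)\in\D$, and we may take $L\le CJ$. Hence $\Phi(\D)\le C\sqrt J\,\Gamma(p)\le CJ^{5/2}\varepsilon$.

Letting $\varepsilon\downarrow4\Rk(\D)$ completes both proofs.\qed

\section*{S7. Proof of Theorem~\ref{th:gap}}
\subsection*{S7.1. Upper bounds on the gain}
For audits, Theorem~\ref{th:law} gives $\Rn(\infty,BT)\le C\,\Phi(\infty,BT)\le C\Lambda_B\,\Rk(\infty,T)$.

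For exact values, let $\K$ be the image of the dual unit ball under $\mathcal S^*$, so that $\|h\|_\K=\|\mathcal Sh\|$. Take an adaptive algorithm with budget $T$ and error at most $\varepsilon$, where $\varepsilon>0$. Run it on a vector of uniform signs, and let $X_0$ be the set of coordinates it reads. Given the transcript, the other coordinates are still independent uniform signs. By symmetry, its conditional error is at least
\[
 r(X_0)=\E_s\|s\one_{X\setminus X_0}\|_\K,
\]
where $s$ is a uniform sign vector. Thus $\E[\,|X_0|/T+r(X_0)/\varepsilon\,]\le2$. Fix a realization with $|X_0|\le2T$ and $r(X_0)\le2\varepsilon$.

Now let $h$ vanish on $X_0$. Let $y$ vanish on $X_0$ and consist of independent labels with means $h_x$ elsewhere. Symmetrization gives $\E\|y-h\|_\K\le2r(X_0)\le4\varepsilon$. Running the algorithm on $y$ is therefore a $T$-label audit on $X\setminus X_0$ with error at most $5\varepsilon$.

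Theorem~\ref{th:law}, which was proved for signed families, supplies a nonadaptive audit on $X\setminus X_0$ with $BT$ labels and error $C\Lambda_B\varepsilon$. Its labels can be simulated from exact values. Fit a vector to its estimates, read $X_0$ in full, and apply $\mathcal S$. This proves $e^{\mathrm{non}}(3BT)\le C\Lambda_B\,e(T)$.

\subsection*{S7.2. The extremal family}
Let $Q=\lceil C_0B\rceil$, where $C_0$ is a sufficiently large universal constant, and put $L=\lfloor\frac14\log_QT\rfloor$. We must exhibit a gain of order $\max\{1,L\}$. If $L=0$, take all point masses on a set of more than $2BT$ outputs. With probability at least $1/2$ some output is not queried, so the error is bounded below by a constant and the claim holds.

Assume $L\ge1$. For an integer $m_0\ge Q^{2L}$, fixed in Section S7.3, put
\[
 m_l=m_0Q^l,\qquad n_l=Q^{L-l},\qquad D=n_lm_l=m_0Q^L,\qquad J=4^{L+1}.
\]
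The output space consists of $J$ disjoint, identical \emph{blocks}. Each block has levels $l=1,\dots,L$, and level $l$ has $n_l$ disjoint \emph{cells}. A cell of level $l$ consists of the points
\[
 (x,y,z)\in\Ft^{m_l}\times\Ft^{m_0}\times\prod_{1\le i<l}\Ft^{2m_i}.
\]
A \emph{key} is a nonzero $\pi\in\Ft^{m_0}$. For each level, key $\pi$, and $z$, choose a permutation $\sigma_{\pi,z}$ of $\Ft^{m_l}$ so that the following holds.
\begin{quote}
($*$) For any set of at most $m_l/2$ distinct pairs $(x,z)$, the vectors $\sigma_{\pi,z}(x)$ are linearly independent for at least two thirds of the keys.
\end{quote}
Independent uniform permutations have this property with positive probability. For a fixed set and key, exposing the images in turn bounds the probability of dependence by $2^{m_l/2}/2^{m_l-1}\le1/4$. By Hoeffding's inequality, a fixed set violates ($*$) with probability at most $\exp\{-(2^{m_0}-1)/72\}$. There are at most $2^{2m_l^2}\le2^{2m_0^3}$ sets, so a union bound applies.

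A \emph{path} in a block is a sequence $v=(v_1,\dots,v_L)$ with $v_l=(c_l,\pi_l,a_l)$. Here $c_l$ is a cell of level $l$, $\pi_l$ is a key, and $a_l\in\Ft^{m_l}$. Encode $v_l$ injectively in $\Ft^{2m_l}$. On the cell $c_l$, define
\[
 s_{v,l}(x,y,z)=(-1)^{\pi_l\cdot y\,+\,a_l\cdot\sigma_{\pi_l,z}(x)\,+\,(v_1,\dots,v_{l-1})\cdot z}.
\]
This function has mean zero because $\pi_l\ne0$. The family $\K$ consists of the probability vectors
\[
 k_v=\frac1L\sum_{l=1}^L(1+s_{v,l})\,\mathrm{Unif}(c_l),
\]
for all paths in all blocks. Let $\bar h(c)$ be the average of $h$ on $c$, and let $\rho_l(v)$ be the average of $hs_{v,l}$ on $c_l$. The latter depends only on $v_1,\dots,v_l$, and
\begin{equation}
 \ip{k_v}h=\frac1L\sum_l\bar h(c_l)+\frac1L\sum_l\rho_l(v).
 \label{si:path}
\end{equation}

\subsection*{S7.3. A three-round audit with error $6/L$}
We estimate sums of squared Fourier coefficients from pairs of requests, following Goldreich--Levin and Kushilevitz--Mansour \citep{goldreich1989,kushilevitz1993}. For a cell $c$ of level $l$ and a key $\pi$, put
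\[
 g_{c,\pi}(t,z)=\E_y\big[(-1)^{\pi\cdot y}\,h_c(\sigma_{\pi,z}^{-1}(t),y,z)\big],\qquad
 \mathcal E(c,\pi)=\E_{t,z}\,g_{c,\pi}^2,
\]
where $h_c$ is the restriction of $h$ to $c$. Then $\rho_l(v)$ is the Fourier coefficient of $g_{c_l,\pi_l}$ at frequency $(a_l,v_1,\dots,v_{l-1})$.

For $1\le i<l$, let $\mathcal E_i(c,\pi,\nu)$ be the sum of the squared coefficients of $g_{c,\pi}$ whose first $i$ components of $z$-frequency equal $\nu$. Parseval's identity gives
\begin{equation}
 \sum_\pi\mathcal E(c,\pi)\le1,\qquad
 \sum_\nu\mathcal E_i(c,\pi,\nu)=\mathcal E(c,\pi),\qquad
 \rho_l(v)^2\le\mathcal E_i(c_l,\pi_l,v_{\le i}).
 \label{si:parseval}
\end{equation}
We also have
\begin{align*}
 \mathcal E(c,\pi)&=\E\big[h_c(x,y,z)\,h_c(x,y',z)\,(-1)^{\pi\cdot(y+y')}\big],\\
 \mathcal E_i(c,\pi,\nu)&=\E\big[g_{c,\pi}(t,z)\,g_{c,\pi}(t,z')\,(-1)^{\nu\cdot(z+z')_{\le i}}\big].
\end{align*}
All variables here are uniform and independent, except that $z'$ shares with $z$ its components after the $i$th. Each quantity is thus the mean of a product of two labels and a known sign. In the first formula, the same requests serve every key. In the second, the requests depend on the key but serve every $\nu$.

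Put $\delta=Q^{-10L}$, so that $L^2\log(1/\delta)\le m_0$. By Hoeffding's inequality, a batch of $C\alpha^{-2}(m+\log(1/\delta))$ labels estimates $2^m$ such means within $\alpha$, except with probability $\delta$. For every cell $c$, of level $l$ say, the audit proceeds as follows.
\begin{enumerate}
\item Estimate $\bar h(c)$ within $1/L$, and every $\mathcal E(c,\pi)$ within $4^{-l-1}$. This costs $C16^lm_0$ labels.
\item For each $1\le j<l$, select the keys whose estimate is at least $\frac344^{-j}$. For each selected key, estimate every $\mathcal E_{l-j}(c,\pi,\nu)$ within $4^{-j-1}$. \emph{List} those $\nu$ whose estimate is at least $\frac344^{-j}$.
\item For each listed $\nu$ that encodes a path prefix, of length $i$ say, estimate $L^{-1}\sum_{l'\le i}\rho_{l'}(\nu)$ within $1/L$. Sampling a uniform level and a uniform point of its cell does this with $Cm_0$ labels.
\end{enumerate}
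If all estimates are accurate, Eq.~\eqref{si:parseval} allows at most $2\cdot4^j$ selected keys for each $j$, and at most $2\cdot4^j$ listed strings per key. The audit stops and returns zero if either limit is exceeded. Its cost per cell of level $l$ is therefore always at most
\[
 C\sum_{j=1}^l64^jm_{l-j}\le C_1m_l/Q\qquad(Q\ge128),
\]
where $C_1$ does not depend on $C_0$. The total cost is at most $C_1JLD/Q$.

Now choose $m_0=\lfloor T/(C_1JLQ^{L-1})\rfloor$. The audit then uses at most $T$ labels. For $C_0$ large, $T\ge Q^{4L}$ gives $m_0\ge Q^{2L}$, and
\begin{equation}
 BT\le2BC_1JLD/Q\le JLD/64 .
 \label{si:budget}
\end{equation}

To estimate Eq.~\eqref{si:path}, find the longest prefix of $v$ listed in its block, and call its length $i\ge0$. Use the estimated cell means for the first sum and the estimate for this prefix for the second, taking zero if $i=0$. Clip the result to $[-1,1]$.

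Suppose all batches are accurate. If $l\ge i+2$, the prefix $v_{\le i+1}$ was not listed by the cell $c_l$. Equation~\eqref{si:parseval} then forces $|\rho_l(v)|<2^{-(l-i-1)}$. Hence $\sum_{l>i}|\rho_l(v)|\le2$, and the error is at most $4/L$ for every path. There are at most $Q^{3L}$ batches, so some batch fails with probability at most $1/L$. The expected simultaneous error is at most $6/L$, for every $h$.

\subsection*{S7.4. Every nonadaptive audit has constant error}
Use the following prior, independently in each block. Choose a uniform path $v$, and declare each level \emph{active} independently with probability $1/2$. Put $h=s_{v,l}$ on $c_l$ for each active $l$, and $h=0$ elsewhere. After the requests have been chosen, reveal all cells, keys, and activity indicators. Only the vectors $a_l$ remain unknown.

With probability at least $1/2$, the audit makes at most $2BT$ requests. Fix such a list. Call a level of a block \emph{light} if it receives at most $D/8$ requests. A block with fewer than $L/2$ light levels receives more than $LD/16$ requests. By Eq.~\eqref{si:budget}, at least $J/2$ blocks therefore have at least $L/2$ light levels.

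Call $(c_l,\pi_l)$ \emph{safe} if $c_l$ receives at most $m_l/2$ requests and the vectors $\sigma_{\pi_l,z}(x)$, over its distinct queried pairs $(x,z)$, are linearly independent. In a light level, at least three quarters of the cells meet the first condition. By ($*$), the pair is safe with probability at least $1/2$.

Call one of the blocks just identified \emph{hidden} if its active levels are exactly its light levels and all their pairs are safe. Each is hidden with probability at least $4^{-L}$, independently of the others. Thus a hidden block exists with probability at least $1-e^{-2}$. Condition on the revealed information, and consider such a block.

Given $a_1,\dots,a_{l-1}$, the labels in an active cell $c_l$ are known signs times $(-1)^{a_l\cdot t}$, where $t$ ranges over a linearly independent set. Their conditional law therefore does not depend on $a_1,\dots,a_{l-1}$. They are also functions of $a_1,\dots,a_l$. Labels outside the active cells are independent fair signs. By induction, the labels from all levels above $l$ are jointly independent of $(a_1,\dots,a_l)$.

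It follows that, given all labels and $a_1,\dots,a_{l-1}$, the vector $a_l$ is uniform on the solutions of the linear equations observed in $c_l$. Hence $s_{v,l}(x,y,z)$ has posterior mean zero unless $\sigma_{\pi_l,z}(x)$ lies in the span of the queried vectors. The exceptional points form a fraction at most $2^{-m_l/2}\le1/2$ of the cell.

Let $(v',h')$ be an independent draw from the posterior. Then
\[
 \ip{k_v}{h-h'}=\frac1L\sum_{l\text{ active}}\big(1-\text{average of }s_{v,l}s_{v',l}\text{ on }c_l\big),
\]
and this has posterior mean at least $1/4$. By the triangle inequality, any vector of estimates has posterior expected simultaneous error at least $1/8$. The Bayes error is thus at least $\frac12(1-e^{-2})\cdot\frac18>\frac1{20}$. Together with Section S7.3, this gives a gain of at least $L/120$.

For exact values, take $\mathcal Sh=(\ip kh)_{k\in\K}$ with the maximum norm, and replace $B$ by $3B$. The three-round audit can simulate its labels from exact values. The lower bound is unchanged, because the set on which $h$ vanishes was revealed and labels equal $h$ elsewhere.\qed

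\section*{S8. Proof of Corollary~\ref{cor:examples}}
For finite families, the estimates below hold on every sufficiently fine partition containing the sets used. They transfer to the continuum as in Materials and methods.

\paragraph{Selectable scorers.}
By Theorem~\ref{th:law}, it suffices to show that $\Phi(M,T)\asymp\rho$. Let $k_j$ be the output law of scorer $j$, and take $u_j=k_j/\sqrt p$. The designs $p=T\mu$, $p=(T/S)\sum_jk_j$, and $p=M\mu$ give $\|u_j\|_2^2\le N/T$, $S/T$, and $N/M$, respectively. The Gaussian maximal inequality, the bound $\Gamma\le1$, and Eq.~\eqref{eq:split} give $\Phi(M,T)\le C\rho$.

For the lower bound, let $E_j=\{x_j>1-1/N\}$. Let $E_j'$ be the part of $E_j$ lying in at most $32S/N$ of the other sets $E_i$. Markov's inequality gives $k_j(E'_j)\ge1-e^{-1}-1/32>0.6$, whereas $k_i(E'_j)\le1/2$ for $i\ne j$. For $p\in\D_{M,T}$, we have $\sum_jp(E_j')\le(1+32S/N)T$ and $p(E_j')\le M/N$. Thus at least half of the indices satisfy
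\[
 p(E'_j)\le t:=\min\big\{66T/\min\{S,N\},\ M/N\big\}.
\]
Suppose the first term of Eq.~\eqref{eq:gamma} is at most $1/40$. The Cauchy--Schwarz inequality on $E'_j$ shows that the corresponding vectors $u_j$, together with $0$, are separated by at least $1/(20\sqrt t)$. Sudakov minoration gives $\Gamma(p)\ge c\min\{1,\sqrt{(\log S)/t}\}\ge c\rho$.

\paragraph{History-dependent widths.}
We use two facts from \citep[Sections S2 and S7.2]{fitas2026}. The envelope $\max_{n\le N}nx^{n-1}$ has integral $C_N\le1+\log N$. There are also $J_N=1+\lfloor\log_{16}N\rfloor$ disjoint intervals, each having mass above $3/4$ under the winner law of some width at most $N$.

Every output density is bounded by the product of $d$ envelopes. Poisson importance sampling from this product has mean squared error at most $C_N^d/T$ for every rule. Conversely, any design of total mass at most $T$ gives mass at most $T/J_N^d$ to one of the $J_N^d$ product boxes. A rule $k$ with fixed widths gives that box mass at least $(3/4)^d$. Hence, for every $u$,
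\[
 (3/4)^d\le\|k-\sqrt p\,u\|_1+\sqrt{T/J_N^d}\,\|u\|_2 .
\]
Theorem~\ref{th:convex} gives the stated worst-coordinate order.

For simultaneous error, let rule $j$ use $n_2=1+(\text{the $j$th binary digit of }x_1)$, with every other width equal to one. These densities are at pairwise $L^1$ distance $1/4$. Keep the first $\lceil e^{T^2}\rceil$ of them. If $p(X)\le T^2$ and the first term of Eq.~\eqref{eq:gamma} is at most $1/16$, then the vectors $u_j$ are separated by at least $1/(8T)$. Sudakov minoration gives $\Phi(\infty,T^2)\ge c$. Apply Theorem~\ref{th:law} with $B=T$, for which $\Lambda_B\le2$.\qed

\end{document}
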